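\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Kc}{\mathcal K_c(\mathbb R^d)}
\newcommand{\Mt}{\mathrm M_\theta}
\newcommand{\Mn}{\widehat{\mathrm M}_n}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the Hausdorff rate of convergence of a spatial-type median for random convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hausdorff rates for a spatial-type median}
\institute{}
\maketitle

\begin{abstract}
The sample $d_\theta$-median of a random interval with a unique median is strongly consistent, both in the $d_\theta$ metric and in the equivalent Hausdorff metric. We study how far the Hausdorff form of this result extends. For uniformly bounded and uniformly non-collinear random convex sets in $\R^d$, $d\ge2$, the minimax Hausdorff risk of estimating the $d_\theta$-median has order $n^{-1/(d+1)}$. If moreover $d_\theta$-balls of radius $r$ have probability $O(r^a)$, with $0\le a\le2$, we find the exact order, which is $n^{-1/2}$ if and only if $a>2d/(d+1)$. For a fixed non-collinear distribution, the largest error in probability that the sample median can keep at all sample sizes has order $(n\log^2n)^{-1/(d+1)}$, up to a factor $\log\log n$. For bounded random fuzzy numbers, the support of the sample median can be inconsistent.
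\end{abstract}

\section{Introduction}

Many experiments return a set instead of a number. Intervals are the simplest case. Compact convex sets in $\R^d$ describe particles, regions of uncertainty and partially identified parameters (see, for instance, Molchanov 2017), and fuzzy numbers describe imprecise ratings by nested families of intervals.

Two kinds of distances are used for such data. The $d_\theta$ metric (Bertoluzza \emph{et al.} 1995; Trutschnig \emph{et al.} 2009) is of $L^2$ type, which makes it convenient for defining estimators. The Hausdorff metric $d_H$ tells how much an estimate has to be enlarged to cover its target, and conversely. For intervals the two agree up to constant factors. For uniformly bounded convex sets in $\R^d$, Vitale (1985) showed that $d_H\le C\,d_\theta^{2/(d+1)}$.

This loss in the exponent does not affect the usual location measure, the mean of Aumann (1965). For bounded random convex sets, the sample mean has Hausdorff error $O_P(n^{-1/2})$ in every dimension (Weil 1982). For bounded random fuzzy numbers it converges uniformly over the levels (Colubi \emph{et al.} 1999). However, a single outlier can move it arbitrarily far.

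The $d_\theta$-median is a robust alternative that minimizes the mean $d_\theta$ distance to the data. Sinova and Van Aelst (2015) proved its strong consistency for random intervals with a unique median (see also Sinova and Van Aelst 2018, and Sinova \emph{et al.} 2016 for M-estimators with fuzzy data). It is a spatial median in a Hilbert space, so a large theory applies, covering uniqueness and consistency (e.g. Kemperman 1987; Cadre 2001; Gervini 2008), root-$n$ rates and limit laws (e.g. Chakraborty and Chaudhuri 2014; Romon 2022; Minsker and Strawn 2024) and recursive estimation (e.g. Cardot \emph{et al.} 2013, 2017). These results measure the error in the norm that defines the median. Together with Vitale's inequality they give the Hausdorff rate $n^{-1/(d+1)}$. To our knowledge, it has not been determined whether this loss really occurs. For a different median of fuzzy data, Gonz\'alez-De La Fuente \emph{et al.} (2026) obtain consistency uniformly over the levels, under continuity and uniqueness assumptions.

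In this paper we show that the loss occurs for every $d\ge2$ and that no estimator avoids it. Over uniformly bounded and uniformly non-collinear distributions, we find the minimax Hausdorff rate as a function of a small-ball exponent $a\in[0,2]$. It is $n^{-1/(d+1)}$ for $a\le1$, and reaches $n^{-1/2}$ only for $a>2d/(d+1)$. For a single non-collinear distribution the picture is finer. The error of the sample median is always $o_P(n^{-1/(d+1)})$, which cannot be improved. Along some sequence of sample sizes it is even $O_P((n\log^2n)^{-1/(d+1)})$, and an example shows that this is sharp up to a factor $\log\log n$. The same construction shows that the consistency theorem for intervals does not hold level by level for fuzzy numbers.

Section 2 introduces the $d_\theta$-median of a random convex set and the tools for the proofs. Section 3 contains the minimax rates. Upper and lower bounds for a fixed distribution are proved in Sections 4 and 5, and Section 6 closes with some remarks.

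\section{The $d_\theta$-median of a random convex set}

Let $\Kc$ be the class of nonempty compact convex subsets of $\R^d$. We identify $K\in\Kc$ with its support function $h_K(u)=\max_{x\in K}x\cdot u$ on the unit sphere. For a function $f$ on the sphere, let $\mathrm{mid}\,f$ and $\mathrm{spr}\,f$ be its odd and even parts. Fix $\theta>0$ and let $\HH$ be the $L^2$ space of the uniform probability on the sphere, with the Hilbert norm
$$\|f\|^2=\int(\mathrm{mid}\,f)^2+\theta\int(\mathrm{spr}\,f)^2 .$$
Then $d_\theta(K,K')=\|h_K-h_{K'}\|$ and $d_H(K,K')=\|h_K-h_{K'}\|_\infty$. For $d=1$ this is the usual $d_\theta$ metric for intervals. Throughout,
$$\beta=\frac2{d+1},\qquad \tau=n^{-1/2},$$
and $c,C$ are positive constants, independent of $n$, that may change from line to line. Let $\|f\|_L$ be the larger of $\|f\|_\infty$ and the Lipschitz constant of $f$. We use Vitale's inequality in the following form.

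\begin{lemma}\label{vitale}
Every Lipschitz function on the sphere satisfies $\|f\|_\infty\le C\|f\|_L^{1-\beta}\|f\|^\beta$.
\end{lemma}
\noindent\emph{Proof.} We have $|f|\ge\|f\|_\infty/2$ on a cap of radius $\|f\|_\infty/(2\|f\|_L)$. Hence $\|f\|^2\ge c\|f\|_\infty^{d+1}\|f\|_L^{1-d}$. \hfill$\square$\medskip

Since $\|h_K\|_L=\|h_K\|_\infty$, it follows that $\|h_K\|_L\le C\|h_K\|$, and that the support functions form a closed convex cone in $\HH$. A \emph{random convex set} is a Borel measurable map $X$ into $\Kc$. It is \emph{non-collinear} if the law of $h_X$ is not carried by a line of $\HH$, and \emph{bounded} if it lies a.s. in a fixed ball of $\R^d$.

\begin{definition}
A \emph{$d_\theta$-median} $\Mt[X]$ is a minimizer over $K\in\Kc$ of $E[d_\theta(X,K)-d_\theta(X,\{0\})]$. A \emph{sample $d_\theta$-median} $\Mn$ is a measurably chosen $d_\theta$-median of the empirical distribution $P_n$ of independent copies $X_1,\dots,X_n$ of $X$.
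\end{definition}

We recall some facts on medians in a Hilbert space (Kemperman 1987). Minimizers over all of $\HH$ exist and lie in the closed convex hull of the support of the law, so they are exactly the $d_\theta$-medians. A non-collinear law has a unique median. With $S(y)=y/\|y\|$ and $S(0)=0$, a point $m$ is a median of a law $\mu$ if and only if
\begin{equation}\label{foc}
\Big\|\int S(y-m)\,\mu(dy)\Big\|\le\mu\{m\},
\end{equation}
and strict inequality implies that there is no other median. We will also use
\begin{equation}\label{sign}
\|S(y-v)-S(y)\|\le2\|v\|/\|y\|\qquad(y\ne0).
\end{equation}
The next lemma is a standard convexity bound (compare Minsker and Strawn 2024). Write $\|y\wedge v\|^2=\|y\|^2\|v\|^2-\langle y,v\rangle^2$.

\begin{lemma}\label{convex}
Let $\mu$ be a law on $\HH$, let $\Phi(v)=\int(\|y-v\|-\|y\|)\,\mu(dy)$, and let $g$ be a subgradient of $\Phi$ at $0$. Then, for $v\ne0$,
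\begin{equation}\label{growth}
\Phi(v)\ge\langle g,v\rangle+\frac12\int\frac{\|y\wedge v\|^2}{(\|y\|+\|v\|)^3}\,\mu(dy).
\end{equation}
If $\int_{\|y\|\le R}\dist(y,\ell)^2\mu(dy)\ge\lambda>0$ for every line $\ell$ through $0$, then every median $m$ of $\mu$ satisfies $\min(\|m\|,R)\le16R^3\|g\|/\lambda$.
\end{lemma}
\noindent\emph{Proof.} The function $s\mapsto\|y-sv\|$ is convex. If $y\notin\R v$, its second derivative is $\|y\wedge v\|^2/\|y-sv\|^3$. Taylor's formula and integration give (\ref{growth}). Under the additional assumption, $\Phi(v)\ge-\|g\|\|v\|+\lambda\|v\|^2/(16R^3)$ for $\|v\|\le R$, whereas $\Phi\le0$ on the segment $[0,m]$. \hfill$\square$\medskip

Now let $X$ be non-collinear, with median $M=\Mt[X]$, and put
$$Y=h_X-h_M,\qquad Y_i=h_{X_i}-h_M,\qquad\Delta=h_{\Mn}-h_M .$$
The quantity to be studied is $\|\Delta\|_\infty=d_H(\Mn,M)$. By Lemma~\ref{vitale}, every $y=h_K-h_M$ satisfies
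\begin{equation}\label{norms}
\|y\|_L\le C(1+\|y\|),\qquad\|y\|_\infty\le C(\|y\|^\beta+\|y\|),
\end{equation}
where $C$ depends only on $d$, $\theta$ and a bound for $\|h_M\|$.

We first recover the root-$n$ rate in $d_\theta$. There are $R,\lambda>0$ such that $E[\dist(Y,\ell)^2;\|Y\|\le R]\ge2\lambda$ for every line $\ell$, because the covariance operator of $Y$ given $\|Y\|\le R$ has rank at least two for large $R$. Let $\mathcal E_n$ be the event that $P_n[\dist(Y,\ell)^2;\|Y\|\le R]\ge\lambda$ for all lines that meet the ball $\{\|y\|\le R\}$. For such lines, $\dist(y,\ell)^2$ is a linear functional, of bounded norm, of the Hilbert space vector $(1,\|y\|^2,y,y\otimes y)$. Chebyshev's inequality therefore gives $P(\mathcal E_n^c)\le C/n$.

Let $\widetilde S=S$, except that $\widetilde S(0)=-ES(Y)/P(Y=0)$ if $P(Y=0)>0$. By (\ref{foc}), $\widetilde S(Y)$ is centred and has norm at most one. So $g_n=-P_n\widetilde S(Y)$ is a subgradient of the empirical objective at $0$, and Lemma~\ref{convex} yields
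\begin{equation}\label{rootn}
E\|g_n\|^2\le\tau^2,\qquad\min(\|\Delta\|,R)\le C\|g_n\|\ \text{ on }\mathcal E_n .
\end{equation}
In particular $\|\Delta\|=O_P(\tau)$. For intervals this is also the Hausdorff rate. From now on $d\ge2$, so that $\beta<1$. The next two lemmas will allow us to improve on a direct use of Lemma~\ref{vitale}.

\begin{lemma}\label{weighted}
Let $I$ be a proper subset of $\{1,\dots,n\}$ that contains every $i$ with $Y_i=\Delta$, and put
$$W=\frac1n\sum_{i\notin I}\frac1{\|Y_i-\Delta\|},\qquad U=\frac1n\sum_{i\notin I}\frac{Y_i}{\|Y_i-\Delta\|},\qquad\nu=\frac{\#I}{nW}.$$
Then $\|\Delta\|_\infty\le\|U\|_\infty/W+C(1+\|\Delta\|+\nu)^{1-\beta}\nu^\beta$.
\end{lemma}
\noindent\emph{Proof.} By (\ref{foc}), $\|U-W\Delta\|\le\#I/n$, that is, $\|\Delta-U/W\|\le\nu$. The function $h_M+U/W$ is a convex combination of support functions, so (\ref{norms}) applies to $U/W$ as well as to $\Delta$. Apply Lemma~\ref{vitale} to their difference. \hfill$\square$

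\begin{lemma}\label{maximal}
For $r>0$ let $J(r)=1+E[\|Y\|^{\beta-2};\|Y\|\ge r]$. Then
$$E\big\|(P_n-P)[S(Y);\|Y\|\ge r]\big\|_\infty\le C\tau J(r)^{1/2}.$$
\end{lemma}
\noindent\emph{Proof.} Put $F=(2\|Y\|_\infty\|Y\|_L)^{1/2}\|Y\|^{-1}\mathbf 1\{\|Y\|\ge r\}$. As a function on the sphere, $S(Y)\mathbf 1\{\|Y\|\ge r\}$ is bounded by $F$ and is $\frac12$-H\"older with constant $F$. By (\ref{norms}), $EF^2\le CJ(r)$. The class of its evaluations is thus covered by $N(\varepsilon)\le C\varepsilon^{-2(d-1)}$ brackets of $L^2(P)$-size $\varepsilon(EF^2)^{1/2}$. Theorem 2.14.2 of van der Vaart and Wellner (1996) bounds the expectation by $C\tau(EF^2)^{1/2}\int_0^1\sqrt{1+\log N(\varepsilon)}\,d\varepsilon$. \hfill$\square$\medskip

Our examples are built from low cones over a flat disc, the familiar bodies for which Vitale's exponent is attained. Let $u_0=(0,\dots,0,1)$, let $D$ be the unit ball of $u_0^\perp$, and let $Z_w=\mathrm{conv}(D\cup\{\pm wu_0\})$ for $0<w\le1$. The even function
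$$h_{Z_w}(u)-h_D(u)=\Big(w|u_d|-\sqrt{1-u_d^2}\Big)_+$$
has its maximum $w$ at $\pm u_0$ and vanishes outside a set of measure at most $Cw^{d-1}$. Its norm is at most $Cw^{1/\beta}$ and increases continuously with $w$. For $0<s\le s_0$, with $s_0\le1$ small enough, let $\varphi_s$ be the function of this form with $\|\varphi_s\|=s$. Writing $\Lambda f=(\mathrm{spr}\,f)(u_0)$, we have $|\Lambda f|\le\|f\|_\infty$ and
\begin{equation}\label{spike}
cs^\beta\le\Lambda\varphi_s\le Cs^\beta .
\end{equation}
Let $V\subset\HH$ be a two-dimensional space of linear functions, with orthonormal basis $e,e'$. Its elements represent translations. They are odd, so they are orthogonal to $h_D$ and to every $\varphi_s$, and $\Lambda$ vanishes on them. By Minkowski addition,
\begin{equation}\label{bodies}
x+Nh_D+\sum_jc_j\varphi_{s_j},\qquad x\in V,\quad c_j\ge0,\quad\sum_jc_j\le N,
\end{equation}
is always a support function.

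Finally, we use Le Cam's two-point bound (see Tsybakov 2009, Chapter 2). If two laws with medians $M_0,M_1$ satisfy
\begin{equation}\label{lecam}
\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2\le\frac1{9n},
\end{equation}
then for every estimator $T_n$ there is $i\in\{0,1\}$ such that, under $P_i$, we have $d_H(T_n,M_i)\ge d_H(M_0,M_1)/2$ with probability at least $1/3$.

\section{Minimax rates in the Hausdorff metric}

For $a\in[0,2]$ and $\Gamma\ge1$, let $\mathcal P(a,\Gamma)$ be the class of laws that satisfy the following assumptions.\medskip

\noindent\emph{Assumption (A-1)} $\|h_X\|_\infty\le\Gamma$ almost surely.\smallskip

\noindent\emph{Assumption (A-2)} $E[\dist(h_X,\ell)^2]\ge1/\Gamma$ for every line $\ell$ of $\HH$.\smallskip

\noindent\emph{Assumption (A-3)} $P(d_\theta(X,K)\le r)\le\Gamma r^a$ for all $K\in\Kc$ and $r>0$.\medskip

\noindent For $a=0$ the last assumption is void. Define
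$$\rho_n(a)=\begin{cases}
n^{-1/(d+1)},&0\le a\le1,\\
n^{-1/(d+1)-(a-1)/2},&1<a<2d/(d+1),\\
n^{-1/2}\log n,&a=2d/(d+1),\\
n^{-1/2},&2d/(d+1)<a\le2.
\end{cases}$$

\begin{theorem}\label{minimax}
Let $d\ge2$, $\theta>0$ and $a\in[0,2]$, and let $\Gamma$ be large enough in terms of $d,\theta,a$. There are $c,C>0$ such that, for all large $n$,
$$c\rho_n(a)\le\inf_{T_n}\sup_{\mathcal P(a,\Gamma)}E\,d_H(T_n,\Mt[X])\le\sup_{\mathcal P(a,\Gamma)}E\,d_H(\Mn,\Mt[X])\le C\rho_n(a),$$
where the infimum is over all estimators.
\end{theorem}
\noindent\emph{Proof.} Write $\rho_n=\rho_n(a)$ and note that $2d/(d+1)=2-\beta$.\smallskip

\noindent\emph{Upper bound.} In (\ref{rootn}) we can take $\lambda=1/(2\Gamma)$ and let $R$ be the $d_\theta$-diameter of the family of sets allowed by (A-1). This family contains all the medians involved. Hence $E\|\Delta\|^2\le C\tau^2$ uniformly over the class, and (\ref{norms}) settles the case $a\le1$.

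Let $a>1$. Summing (A-3) over dyadic shells gives
\begin{equation}\label{shell}
E\big[\|Y-v\|^{-p};\|Y-v\|\le r\big]\le Cr^{a-p}\quad(0\le p\le1),\qquad\tau J(\tau)\le C\rho_n,
\end{equation}
whenever $h_M+v$ is a support function. Also $\tau^{a-1+\beta}\le C\rho_n$.

To separate $\Delta$ from a single observation we use leave-one-out stability, as in Bousquet and Elisseeff (2002). Let $\Delta_i$ be the analogue of $\Delta$ for the sample without $X_i$. The full empirical objective has a subgradient of norm at most $1/n$ at $\Delta_i$. Lemma~\ref{convex}, with the origin moved to $\Delta_i$, shows that $\|\Delta-\Delta_i\|\le C_0/n$ on $\mathcal E_n$. Put
$$I=\{i:\|Y_i-\Delta_i\|\le2C_0/n\}.$$
By independence and (A-3), $E\#I\le Cn^{1-a}$. The event $\mathcal E_n\cap\{\#I\le n/2\}$ therefore fails with probability $O(1/n)$. As $\|\Delta\|_\infty\le2\Gamma$, we may restrict all expectations to it. On this event $\|Y_i-\Delta\|\ge\|Y_i-\Delta_i\|/2>0$ for $i\notin I$, and $W\ge1/(2R)$. Lemma~\ref{weighted} gives
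$$\|\Delta\|_\infty\le C\|U\|_\infty+Cn^{-\beta}\#I .$$
The last term has expectation at most $C\tau^{2(a-1+\beta)}\le C\rho_n$.

Next we compare $U$ with $P_nS(Y)$. Let $r_i=\|\Delta_i\|+\tau$. For large $n$ we have $\|\Delta\|\le r_i$, and $\|Y_i\|>2r_i$ implies $i\notin I$. By (\ref{norms}), the supremum norm of $\mathbf 1\{i\notin I\}Y_i/\|Y_i-\Delta\|-S(Y_i)$ is thus at most
$$C\Big(\frac{r_i^\beta}{\|Y_i-\Delta_i\|}+\|Y_i\|^{\beta-1}\Big)\mathbf 1\{\|Y_i\|\le2r_i\}+Cr_i\|Y_i\|^{\beta-2}\,\mathbf 1\{\|Y_i\|>2r_i\}.$$
By (\ref{shell}), this expression has conditional expectation, given $\Delta_i$, at most $Cr_i^{a-1+\beta}+Cr_iJ(\tau)$. Since $Er_i^2\le C\tau^2$ and $a-1+\beta\le2$, its expectation is at most $C\rho_n$.

There are no atoms, so $ES(Y)=0$. Splitting at $\|Y\|=\tau$ and using Lemma~\ref{maximal},
$$E\|P_nS(Y)\|_\infty\le CE\big[\|Y\|^{\beta-1};\|Y\|<\tau\big]+C\tau J(\tau)^{1/2}\le C\rho_n .$$
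This proves the upper bound.\smallskip

\noindent\emph{Lower bound.} As $\mathcal P(1,\Gamma)\subset\mathcal P(a,\Gamma)$ for $a\le1$, we may assume $a\ge1$. Most of the mass will lie on translates of a flat disc, and the rest on thicker bodies close to the median. A shift of the discs that is too small to be detected moves the median towards the thicker bodies, and this changes its thickness.

Let $\delta=c_0\tau$ and let $\kappa>0$, where $c_0$ and $\kappa$ are small constants. Put $\mathcal T=\{4\delta\}$ if $a\ne2-\beta$, and $\mathcal T=\{2^j\delta:j\ge2\}\cap(0,s_0]$ if $a=2-\beta$. Sums over $t$ run through $\mathcal T$, and in both cases $\sum_tt^{a-1}\le C$. Let $\xi$ have density proportional to $(\|x\|-1)_+^2(2-\|x\|)_+^2$ on $V$. Define
$$b=-\kappa\sum_tt^{a-1}(te+\varphi_t),\qquad m=2h_D+\kappa\sum_tt^{a-1}\varphi_t,$$
$$\mu=\mathrm{Law}(b+\xi)+\kappa\sum_tt^{a-1}\,\mathrm{Law}\big(t(e+\xi/8)+\varphi_t\big).$$
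We call the first term of $\mu$ the bulk and the others the clusters. Take $\kappa$ so small that $\|b\|\le1/4$ and $\kappa\sum_tt^{a-1}\le1/4$. In cluster $t$ we have $t\le\|y\|\le2t$ and $\langle y,e\rangle\ge3t/4$.

Let $P_0(dy)=\|y\|\,\mu(dy)/Z$, where the normalizing constant $Z$ lies in $[3/4,3]$. Let $P_1$ be obtained from $P_0$ by translating its bulk by $\delta e$. Under either law, $m+y$ is a support function by (\ref{bodies}), and we let $h_X=m+y$. Since $\int y\,d\mu=0$, the median of $P_0$ is $y=0$.

Assumption (A-1) is clear, and the bulk alone gives (A-2), with constants independent of $n$ and $\kappa$. A ball of radius $r$ has mass at most
$$C\min(1,r^2)+C\sum_tt^a\min(1,r^2/t^2)\le Cr^a,$$
which is (A-3). The two bulk densities live on the same plane $b+V$. They are translates of a compactly supported density with a Lipschitz square root. So the left side of (\ref{lecam}) is at most $C\delta^2$, and (\ref{lecam}) holds for small $c_0$.

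Let $v$ be the median of $P_1$. The bulk makes the same contribution to $\int S(y-\delta e)\,dP_1$ as to $\int S(y)\,dP_0=0$. By (\ref{sign}), the contributions of the clusters differ by at most $C\kappa\delta$. Lemma~\ref{convex}, with the origin at $\delta e$, gives $\|v-\delta e\|\le C\kappa\delta$. We fix $\kappa$ so that this is at most $\delta/8$. In particular $\|v\|_\infty\ge c\|v\|\ge c\delta$, which suffices when $a>2-\beta$.

For $y$ in cluster $t$ we have $\|y\|^2-\|y-\delta e\|^2\ge\delta t$, and so $\|y\|-\|y-\delta e\|\ge\delta/4$. Hence
$$\|y-v\|\ge\frac t2,\qquad\frac1{\|y-v\|}-\frac1{\|y\|}\ge\frac{\delta}{32t^2}.$$
It follows that $W_1=\int\|y-v\|^{-1}dP_1\le C$. Both laws are atomless and lie in a finite-dimensional space of continuous functions. Applying $\Lambda$ to their first-order conditions, we get
$$W_1\Lambda v=\int\frac{\Lambda y}{\|y-v\|}\,dP_1-\int\frac{\Lambda y}{\|y\|}\,dP_0 .$$
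In the bulk, $\Lambda y=\Lambda b$ is bounded, and corresponding denominators are at least $1/2$ and differ by at most $\delta/8$. So the bulk contributes $O(\delta)$. Cluster $t$ has mass at least $\kappa t^a/3$, and there $\Lambda y=\Lambda\varphi_t$. By (\ref{spike}),
$$W_1\Lambda v\ge c\delta\sum_tt^{a+\beta-2}-C\delta .$$
For $1\le a\le2-\beta$ and large $n$, this gives $\|v\|_\infty\ge\Lambda v\ge c\rho_n$. The two-point bound completes the proof. \hfill$\square$

\begin{remark}
Spatial medians are often studied under a uniform bound on $E\,d_\theta(X,K)^{-1}$ or on $E\,d_\theta(X,K)^{-2}$ (see Cardot \emph{et al.} 2013, 2017). The first bound follows from (A-3) with any $a>1$, and the second implies (A-3) with $a=2$. Under (A-1) and (A-2), the second thus guarantees a uniform root-$n$ Hausdorff rate, and the first does not.
\end{remark}

\section{Upper bounds for a fixed distribution}

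The unfavourable laws in Theorem~\ref{minimax} change with $n$. A single law cannot be equally unfavourable at every sample size. No moment, boundedness or small-ball assumption is needed for this.

\begin{theorem}\label{upper}
Let $d\ge2$, $\theta>0$, and let $X$ be a non-collinear random convex set in $\R^d$. Then:
\begin{itemize}
\item[(a)] $d_H(\Mn,\Mt[X])=o_P(n^{-1/(d+1)})$;
\item[(b)] along some deterministic sequence of sample sizes tending to infinity,
$$d_H(\Mn,\Mt[X])=O_P\big((n\log^2n)^{-1/(d+1)}\big).$$
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} For $0<r\le1$ define
$$A(r)=E\big[\|Y\|^{-1};\|Y\|\ge r\big],\qquad B(r)=r^{1-\beta}E\big[\max(\|Y\|,r)^{\beta-2}\big].$$
The function $A$ is nonincreasing, and positive for small $r$. Its empirical version $A_n(r)$ has variance at most $A(r)/(nr)$. Hence $A_n(r)/A(r)\to1$ in probability whenever $\tau\le r\to0$. We prove three bounds and then combine them.\smallskip

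\noindent\emph{Step 1: a bound that is useful when $A$ is large.} Let $r=\sqrt\tau$. By (\ref{rootn}) we may assume $0<\|\Delta\|\le r$. Apply (\ref{growth}) to $P_n$ at $v=\Delta$, where the objective is nonpositive. Keeping only the observations with $\|Y_i\|\ge r$, we obtain
$$P_n\Big[\frac{\dist(\Delta,\R Y)^2}{\|Y\|};\|Y\|\ge r\Big]\le16\|g_n\|\|\Delta\|=O_P(\tau^2).$$
So one of these observations gives an orthogonal decomposition $\Delta=\eta Y_i+z$ with $\|z\|=O_P(\tau A(r)^{-1/2})$. Here $\|\eta Y_i\|\le\|\Delta\|$ and $|\eta|\le1$. By (\ref{norms}), $\|\eta Y_i\|_\infty\le C\|\Delta\|r^{\beta-1}$ and $\|z\|_L\le C$. Lemma~\ref{vitale}, applied to $z$, gives
\begin{equation}\label{one}
\|\Delta\|_\infty=O_P\big(\tau^{(1+\beta)/2}+\tau^\beta A(\sqrt\tau)^{-\beta/2}\big).
\end{equation}
This proves (a) when $A$ is unbounded. It also proves (b) when $A(r_j)>\log^2(1/r_j)$ for some sequence $r_j\to0$, with the sample sizes $\lceil r_j^{-4}\rceil$. In all remaining cases $A(r)\le\log^2(1/r)$ for small $r$, and we assume this from now on. Summing over dyadic shells then gives
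\begin{equation}\label{thin}
P(0<\|Y\|<r)\le\sum_{j\ge0}2^{-j}rA(2^{-j-1}r)=O\big(r\log^2(1/r)\big).
\end{equation}

\noindent\emph{Step 2: an atom at the median.} Suppose that $P(Y=0)>0$. Let $r=\sqrt\tau$ and assume, as we may, that $0<\|\Delta\|\le r/2$. Apply Lemma~\ref{weighted} with $I=\{i:0<\|Y_i\|<r\}$. Since $W\ge P_n(Y=0)/\|\Delta\|$, we have $1/W=O_P(\tau)$. Moreover $\|U\|_\infty\le Cr^{\beta-1}$ by (\ref{norms}), and $\nu=O_P(\tau r\log^2(1/r))$ by (\ref{thin}). Hence $\|\Delta\|_\infty=O_P(\tau^{\beta+c})$ for some $c>0$, which implies (a) and (b).\smallskip

\noindent\emph{Step 3: no atom at the median.} Suppose that $P(Y=0)=0$, so that $ES(Y)=0$. Put $q=B(\tau)/A(\tau)$. We claim that, along any sequence of sample sizes with $q\to0$,
\begin{equation}\label{two}
\|\Delta\|_\infty=O_P\big((\tau q)^\beta+\tau\big).
\end{equation}
By (\ref{rootn}), it suffices to prove this on the event $\|\Delta\|\le r/2$, where $r=L\tau$ and $L\ge1$ is an arbitrary constant. The definition of $B$ gives
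$$P(\|Y\|<r)\le L^{2-\beta}\tau B(\tau),\qquad\tau J(r)\le\tau+\tau^\beta B(\tau).$$
The first inequality implies $A(r)\ge A(\tau)-L^{2-\beta}B(\tau)$, so $A(r)/A(\tau)\to1$. Apply Lemma~\ref{weighted} with $I=\{i:\|Y_i\|<r\}$. Then $W\ge\frac23A_n(r)$, so that $1/W=O_P(1/A(\tau))$ and $\nu=O_P(\tau q)$. Write $U=U_1+U_2+U_3$, where
$$U_1=E[S(Y);\|Y\|\ge r],\qquad U_2=(P_n-P)[S(Y);\|Y\|\ge r],$$
$$U_3=P_n\Big[Y\Big(\frac1{\|Y-\Delta\|}-\frac1{\|Y\|}\Big);\|Y\|\ge r\Big].$$
Since $ES(Y)=0$, we have $\|U_1\|\le P(\|Y\|<r)\le C\tau B(\tau)$. By (\ref{norms}), $\|U_1\|_L\le CA(\tau)$. Lemma~\ref{vitale} gives $\|U_1\|_\infty\le CA(\tau)(\tau q)^\beta$. Lemma~\ref{maximal} gives $\|U_2\|_\infty=O_P(\tau J(r))$. Finally, by (\ref{norms}),
$$\|U_3\|_\infty\le Cr\,P_n\big[1+\|Y\|^{\beta-2};\|Y\|\ge r\big]=O_P(\tau J(r)).$$
Therefore $\|U\|_\infty/W=O_P((\tau q)^\beta+\tau+\tau^\beta q)$, and (\ref{two}) follows.\smallskip

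\noindent\emph{Step 4: choice of the sample sizes.} We remain in the setting of Step 3. If $A$ is bounded, then $E\|Y\|^{-1}<\infty$ and $B(r)\to0$ by dominated convergence. So (\ref{two}) completes the proof of (a).

For (b), put $\alpha_k=A(2^{-k})$. This sequence is nondecreasing, and $0<\alpha_k\le k^2$ for large $k$. Hence $\alpha_{4N}\le17\alpha_N$ for infinitely many $N$. For such $N$, summing two geometric series under the expectation and using (\ref{thin}),
\begin{align*}
\sum_{k=1}^{2N}B(2^{-k})&\le CE\min\big(\|Y\|^{-1},2^{2N}\big)\\
&\le C\big(\alpha_{4N}+2^{2N}P(\|Y\|<2^{-4N})\big)\le C\alpha_N .
\end{align*}
Thus some $k\in[N,2N]$ satisfies $B(2^{-k})\le C\alpha_k/k$. For $n=4^k$ this says that $q\le C/\log n$, and (\ref{two}) gives (b). \hfill$\square$

\section{Lower bounds for a fixed distribution}

We start with a law whose sample median, at every large sample size, has a fixed chance of coinciding with a prescribed atom.

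\begin{lemma}\label{stick}
There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $e$ be a unit vector in a separable Hilbert space and let $t_k=2^{-k}$. Let $\psi_1,\psi_2,\dots$ be orthogonal to $e$, with $\psi_2\ne0$ and $\|\psi_k\|\le\varepsilon t_k/k$. Put
$$m=\sum_{j\ge1}\frac{\psi_j}j,\qquad\sigma_k=\psi_k+\sum_{j<k}\frac{\psi_j}j .$$
Then there are $\kappa>0$ and a non-collinear law on the points $\sigma_k\pm t_ke$, with median $m$, such that
$$\liminf_{n\to\infty}P\big(\sigma_{k(n)}+t_{k(n)}e\text{ is the unique sample median}\big)>0,$$
where $k(n)$ is defined for large $n$ by $\tau\le\kappa t_{k(n)}<2\tau$.
\end{lemma}
\noindent\emph{Proof.} Let $y_k=\sigma_k-m$. Direct summation gives
\begin{equation}\label{yk}
y_k=\Big(1-\frac1k\Big)\psi_k-\sum_{j>k}\frac{\psi_j}j,\qquad\sum_{j\le k}y_j=-k\sum_{j>k}\frac{\psi_j}j .
\end{equation}
Both vectors have norm at most $\varepsilon t_k/k$. Let $r_k=(t_k^2+\|y_k\|^2)^{1/2}$, and let $Y$ take each of the values $y_k\pm t_ke$ with probability $\kappa r_k$, where $\kappa$ is the normalizing constant. Then $ES(Y)=2\kappa\sum_ky_k=0$, so $m+Y$ has median $m$. Its law is non-collinear because $\sigma_2-\sigma_1=\psi_2$.

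Put $v=y_k+t_ke$. We claim that
\begin{equation}\label{force}
\kappa^{-1}ES(Y-v)=-3t_ke+O(\varepsilon t_k),
\end{equation}
where all implied constants are absolute.

Consider first the atom $y_k-t_ke$ and the atoms with index $j>k$. Each differs from $v$ by $-be+z$, with $b\ge t_k/2$, $z\perp e$ and $\|z\|\le2\varepsilon t_k$. Such an atom of index $j$ contributes $-t_je+O(\varepsilon t_j)$. Their total is $-3t_ke+O(\varepsilon t_k)$.

For $j<k$, put $z=y_j-y_k$ and $f(b)=(b^2+\|z\|^2)^{-1/2}$. Then $\|z\|\le2\varepsilon t_j/j$. With $b_\pm=t_j\pm t_k\ge t_j/2$, the two atoms of index $j$ contribute
$$r_j\big(b_-f(b_-)-b_+f(b_+)\big)e+r_j\big(f(b_-)+f(b_+)\big)z .$$
We have $0\le(bf(b))'\le\|z\|^2/b^3$, $|f''(b)|\le2/b^3$ and $|r_jf(t_j)-1|\le\|y_k\|/t_j$. The contribution is therefore
$$2(y_j-y_k)+O\Big(\varepsilon t_k\Big(\frac1{j^2}+\frac{t_k}{t_j}+\frac1k\Big)\Big).$$
The errors sum to $O(\varepsilon t_k)$ over $j<k$. By (\ref{yk}), $\sum_{j<k}(y_j-y_k)=\sum_{j\le k}y_j-ky_k$ is $O(\varepsilon t_k)$ as well. This proves (\ref{force}). Fix $\varepsilon$ so that its error term has norm at most $t_k/8$.

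Now let $k=k(n)$ and $G_n=\sqrt n(P_n-P)S(Y-v)$. As $v\to0$ and $P(Y=0)=0$, we have $E\|S(Y-v)-S(Y)\|^2\to0$. By the central limit theorem in Hilbert space, $G_n$ converges in law to a centred Gaussian vector $G$ with the covariance of $S(Y)$. By the symmetry of the atoms, $e$ is an eigenvector of this covariance with a positive eigenvalue. Hence the line $\R e$ lies in the support of $G$.

The numbers $x_n=3\kappa t_k\sqrt n$ lie in $[3,6]$. Passing to subsequences on which they converge, we see that
$$\liminf_{n\to\infty}P(\|G_n-x_ne\|<1/4)>0 .$$
On this event, (\ref{force}) gives $\|P_nS(Y-v)\|\le\kappa t_k/8+\tau/4<\kappa t_k/2$. Also $P_n(Y=v)\ge\kappa t_k/2$ with probability tending to one, because $P(Y=v)\ge\kappa t_k\ge\tau$. When both events occur, (\ref{foc}) holds strictly at $v$. \hfill$\square$

\begin{theorem}\label{lower}
Let $d\ge2$ and $\theta>0$.
\begin{itemize}
\item[(a)] For every sequence of estimators $T_n$ and every positive sequence $b_n\to0$, there is a bounded non-collinear random convex set $X$ in $\R^d$ such that
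$$P\big(d_H(T_n,\Mt[X])\ge b_nn^{-1/(d+1)}\big)\ge\frac14\quad\text{for infinitely many }n.$$
\item[(b)] There is a bounded non-collinear random convex set $X$ in $\R^d$ such that
$$\liminf_{n\to\infty}P\Big(d_H(\Mn,\Mt[X])\ge\frac{(n\log^2n)^{-1/(d+1)}}{\log\log n}\Big)>0 .$$
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} \emph{(a)} We perturb a law on successively finer scales, as is usual for individual lower bounds (see Devroye 1983). Let $Q_0$ be uniform on $h_D\pm e$ and $h_D\pm e'$. We construct finitely supported laws $Q_j$ whose atoms have the form
$$x+h_D+\sum_{i=1}^jc_i\varphi_{s_i},\qquad x\in V,\quad0<\|x\|\le1,\quad0\le c_i\le2^{-i},$$
and which are invariant under $x\mapsto-x$.

All laws below dominate $Q_0/2$ and are uniformly bounded. By (\ref{growth}), their objectives grow quadratically around their medians, uniformly on bounded sets. Together with Lemma~\ref{vitale}, this shows that the median moves little in $d_H$ if atoms are moved slightly, or if the law is changed slightly in total variation.

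Suppose that $Q_{j-1}$ is given, with median $m$. By uniqueness and symmetry, $m$ has $x=0$, so it is not an atom. It lies in the convex hull of the atoms, so its coefficients satisfy $0\le c_i\le2^{-i}$. Let $H=\int\|y-m\|^{-1}dQ_{j-1}$ and choose $0<p_j\le2^{-j-2}$. For large $n$ put
$$\delta=\sqrt{p_j/(18n)},\qquad s_j=2^j\delta/H,\qquad m'=m+2^{-j}\varphi_{s_j}.$$
Let $P_0$ be $(1-2p_j)Q_{j-1}$ plus masses $p_j$ at $m$ and at $m'$. Let $P_1$ be the same law with these masses replaced by $p_j-\delta$ and $p_j+\delta$. These laws satisfy (\ref{lecam}), whose left side is at most $2\delta^2/p_j$.

By (\ref{foc}), $P_0$ has median $m$. By (\ref{sign}),
$$\Big\|\int S(y-m')\,dP_1\Big\|\le2H\|m'-m\|+p_j-\delta=p_j+\delta,$$
so $P_1$ has median $m'$. By (\ref{spike}), $\|m'-m\|_\infty\ge c\tau^\beta$, where $c$ depends on the choices made so far but not on $n$. Fix $n=n_j>n_{j-1}$ so large that this distance exceeds $6b_n\tau^\beta$.

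In both laws, split the atoms $m$ and $m'$ evenly into $m\pm\eta e$ and $m'\pm\eta e$. This preserves (\ref{lecam}), and for small $\eta>0$ the two medians remain more than $4b_n\tau^\beta$ apart. Under one of the resulting laws, the error of $T_n$ is at least $2b_n\tau^\beta$ with probability at least $1/3$. Let $Q_j$ be that law. It has the required form.

The laws $Q_j$ converge in total variation to a law $P$, at distance at most $2\sum_{i>j}p_i$ from $Q_j$. Choose the later $p_i$ so small that this distance is at most $1/(12n_j)$, and that the medians of $P$ and $Q_j$ are within $b_{n_j}n_j^{-\beta/2}$ in $d_H$. Under $P$, the claimed probability is then at least $1/3-1/12$ for each $n_j$.\smallskip

\noindent\emph{(b)} Let $\gamma_k=(\log(k+2))^{-1-\beta}$, so that $N=1+\sum_k\gamma_k/k$ is finite. Put $\psi_k=\gamma_k\varphi_{s_k}$ with $s_k=\varepsilon't_k/(k\gamma_k)$, where $0<\varepsilon'\le\varepsilon$ is so small that all $s_k\le s_0$. Apply Lemma~\ref{stick} and translate the resulting law by $Nh_D$. By (\ref{bodies}), we obtain a bounded non-collinear random convex set.

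By (\ref{spike}), $\Lambda\psi_k$ has exact order $\gamma_k^{1-\beta}(t_k/k)^\beta$. Hence $\sum_{j>k}\Lambda\psi_j\le C\Lambda\psi_k$, and (\ref{yk}) gives $\Lambda y_k\ge\Lambda\psi_k/2$ for large $k$. On the event of Lemma~\ref{stick}, with $k=k(n)$,
$$d_H(\Mn,\Mt[X])\ge\Lambda y_k\ge c\Big(\frac\tau{\log n}\Big)^\beta(\log\log n)^{-(1-\beta^2)} .$$
For large $n$ this exceeds the stated bound. \hfill$\square$\medskip

A fuzzy number $U$ is described by its nested level intervals $U_\alpha$, $\alpha\in[0,1]$, where $U_0$ is its closed support. The corresponding metric is given by $D_\theta(U,U')^2=\int_0^1d_\theta(U_\alpha,U'_\alpha)^2\,d\alpha$, and $D_\theta$-medians are defined as before. There is no analogue of Lemma~\ref{vitale} in this space, and slow convergence turns into inconsistency.

\begin{corollary}
For every $\theta>0$ there is a random fuzzy number, with supports contained in $[-3,3]$, that has the following properties. Its $D_\theta$-median is unique and has support $[-1,1]$. For some $c>0$ and infinitely many $n$, the support of the sample $D_\theta$-median has length at least $3$ with probability at least $c$.
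\end{corollary}
\noindent\emph{Proof.} Represent $U$ by the pair of functions $(\mathrm{mid}\,U_\alpha,\mathrm{spr}\,U_\alpha)$. Then $D_\theta$ comes from a Hilbert norm on $L^2[0,1]\times L^2[0,1]$. Let $e=(1,0)$. For $k\in\{2,4,8,\dots\}$ let $\psi_k=(0,(1-\alpha/\eta_k)_+)$, with $\eta_k>0$ so small that $\|\psi_k\|\le\varepsilon t_k/k$. Let $\psi_k=0$ for all other $k$.

The points $m$ and $\sigma_k\pm t_ke$ of Lemma~\ref{stick} have constant mid-points, and their spreads are continuous, nonincreasing and take values in $[0,2]$. So they are fuzzy numbers. At level $0$, the spread of $m$ is $1$, and that of $\sigma_k$ is $2-2/k$ for $k\in\{2,4,8,\dots\}$. Every large integer is a value of $k(n)$, so the lemma gives the claim. \hfill$\square$

\section{Concluding remarks}

For random intervals, a convergence result for the $d_\theta$-median is automatically a result about its endpoints. For non-collinear random convex sets in dimension $d\ge2$, Hausdorff consistency persists, but the root-$n$ rate is lost in general. Theorem~\ref{minimax} shows that the loss is due to the $d_\theta$-median itself, since the sample median is rate optimal on every class considered. For fuzzy numbers, even the consistency of the support can fail.

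Two questions remain open. Theorems~\ref{upper}(b) and~\ref{lower}(b) determine the powers of $n$ and of $\log n$, but leave a gap of a factor $\log\log n$. Moreover, our lower bounds for convex sets use bodies with flat or nearly flat faces, so they do not decide the rates when the median is assumed to be smooth with positive curvature.

\end{document}
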